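\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, times, enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\W}{{\bf W}}
\newcommand{\X}{{\bf X}}
\newcommand{\V}{{\bf V}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Optimal rates for classical and distributed pre-training \\ under coordinate-wise Lipschitz assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ithapu, Ravi and Singh analyzed the pre-training of a denoising autoencoder with $d_h$ hidden and $d_v$ visible units using two coordinate-wise Lipschitz assumptions.
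They bounded the expected squared gradient after $N$ oracle calls by $\mathcal{O}((d_hd_v)^{3/4}/\sqrt{N})$, and reported a gain of $\tau^{3/4}$ when each worker trains a fraction $\tau$ of the network.
We determine, up to absolute constants, the best rates that any algorithm can achieve under these assumptions.
The exponent $3/4$ of the network size is optimal.
For the full gradient, $1/\tau$ workers gain a factor $\tau^{1/4}$ if their sections of the visible layer are fixed, and $(\tau+d_v^{-1/2})^{1/2}$ if the sections may be redrawn.
Both facts follow from a product formula for the oracle complexity, with one factor for each layer.
At high accuracy, redrawn sub-networks of size $\sqrt{d_h}\times\sqrt{d_v}$ need the same order of calls as the whole network, and this size is the threshold in each layer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Unsupervised pre-training was among the first practical ways to initialize a deep network \cite{hinton}, and the denoising autoencoder (DA) is one of its standard forms \cite{vincent}.
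Large networks are often trained in pieces, with each machine responsible for some of the weights \cite{dean, ist}.
This raises two questions: how does the cost of training grow with the size of the network, and how much of that cost can splitting remove?
Ithapu, Ravi and Singh \cite{irs} approached both through the randomized stochastic gradient method (RSG) of \cite{gl}.
Assuming that each partial derivative of the loss is bounded and each partial derivative of the objective is Lipschitz, they showed that $\mathcal{O}((d_hd_v)^{3/2}/\epsilon^2)$ calls bring the expected squared gradient below $\epsilon$.
They also stated that sub-networks of relative size $\tau$ improve the convergence rate by $\tau^{3/4}$.
Their later papers give further upper bounds in terms of network structure \cite{irs2, irs3}.

Much has since been learned about lower bounds for smooth non-convex problems.
Gradient descent is optimal in high dimension \cite{carmon}.
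For stochastic gradients, $\Omega(\Delta\beta\sigma^2/\epsilon^2)$ calls are necessary, where $\Delta$ is the initial gap, $\beta$ the smoothness and $\sigma^2$ the variance \cite{drori, arjevani}.
This does not settle the dependence on network size.
Smoothness $\beta$ only guarantees that each partial derivative is $\beta$-Lipschitz, so direct substitution gives $d_hd_v$ in place of $(d_hd_v)^{3/2}$.
Moreover, the instances of \cite{arjevani} control only the variance of the noise, and their dimension grows with $1/\epsilon$.
For exact oracles, \cite{zls} and \cite{opw} recently showed that a fixed dimension suffices, continuing a line of work that began with \cite{vavasis}.
For noisy function values, \cite{xy} proved that the costs of dimension and accuracy multiply when the dimension is large in terms of $1/\epsilon$.
On the distributed side, the speed-up of particular coordinate methods on convex problems is well understood \cite{rt, lw}, including a square-root limit on the number of asynchronous processors \cite{cct}.
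Particular sub-network training schemes are analyzed in \cite{ist, sr}.
We know of no earlier lower bound that matches the rate of \cite{irs}, and of no minimax rate for sub-network training under its assumptions.

Our subject is the class of all losses that satisfy those assumptions, accessed through a first order oracle that draws a fresh sample at each call.
The hard losses belong to this class but are not sigmoid reconstruction errors.
The lower bounds therefore say that a better guarantee for DAs must use further structure of the loss or a stronger oracle.

The main {\bf contributions} are as follows.
We first show that every adaptive randomized algorithm needs $\Omega((d_hd_v)^{3/2}/\epsilon^2)$ calls, for every network with at least $201$ weights and all $\epsilon$ below a threshold independent of its size (Corollary \ref{cor:full}).
We then let each call see only a sub-network, and show that for small $\epsilon$ the optimal number of calls is
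\[
\Theta\left(\frac{(d_hd_v)^{3/2}}{\epsilon^2}\,\kappa_h\kappa_v\right)
\]
(Theorem \ref{thm:main}).
A layer that contributes $b$ of its $d$ units to each sub-network has price $\kappa=\sqrt{d/b}$ if its sections are fixed, and $\kappa=1+\sqrt{d}/b$ if they can be chosen freely.
Finally, we deduce the exact order of the gain from distribution (Corollary \ref{cor:speedup}).
It is never as good as $\tau^{3/4}$ for the full gradient, and redrawing the sections saves up to a factor $d_v^{1/4}$ in calls over every algorithm that keeps them fixed.

\section{Preliminaries}
\label{sec:prelim}

A one--layer DA has a weight matrix $\W\in\R^{d_h\times d_v}$, with $n=d_hd_v$ entries.
A sample $\eta$ consists of an input and its corruption, and $\mathcal{L}(\eta;\W)$ is the reconstruction loss.
Write $f(\W)=\E_\eta\mathcal{L}(\eta;\W)$ and $G(\eta;\W)=\nabla_\W\mathcal{L}(\eta;\W)$.
We regard weight matrices as vectors in $\R^n$, with Euclidean norm $\|\cdot\|$ and entrywise norm $\|\cdot\|_1$.
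A continuously differentiable loss is {\em admissible} if $f(0)-\inf f\le\Delta$ and, for all $i,j,\eta,\W,\W'$,
\begin{align}
|G_{ij}(\eta;\W)|&\le L, \tag{A1}\label{A1}\\
|\partial_{ij}f(\W)-\partial_{ij}f(\W')|&\le L'\|\W-\W'\|. \tag{A2}\label{A2}
\end{align}
These are the assumptions of \cite{irs}, in the form that gives the variance $nL^2$ and the smoothness $\sqrt{n}L'$ of its Lemma 3.1.
In \cite{irs}, the right side of \eqref{A2} is printed with the single entry $ij$.
Required for all pairs $\W,\W'$, that condition would force $f$ to be a sum of univariate functions.
Required only for pairs that differ in entry $ij$, it defines a larger class, which we treat at the end of Section \ref{sec:da}.

\begin{definition}[\bf Oracle complexity]
Fix a family of sets of weights, called sub-networks.
In one call, an algorithm chooses a point $\W$ and a sub-network $S$, and receives the entries in $S$ of $G(\eta;\W)$ for a fresh $\eta$.
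Let $N^*(\epsilon)$ be the least $N$ such that some adaptive randomized algorithm, making at most $N$ calls, outputs $\hat\W$ with $\E\|\nabla f(\hat\W)\|^2\le\epsilon$ for every admissible loss.
\end{definition}

Queries and outputs are unrestricted, and classical pre-training is the case in which $S$ contains all weights.
The symbols $c_0,c_1,\ldots$ and $C,C_1$ denote positive absolute constants, which we do not try to optimize.

{\em High Level Idea.}
Divide the weights into $k$ groups of size $g$, and let $f$ depend only on the group sums.
Then \eqref{A2} allows curvature $L'\sqrt g$, and \eqref{A1} allows noise of amplitude $L\sqrt g$ in each of the $k$ effective coordinates.
A sub-network that meets $m$ groups reveals only $m$ noisy numbers, however many weights it has.
We hide a descending path of about $\Delta L'\sqrt g/\epsilon$ stages in $\R^k$.
Each stage requires order $k$ nats of information, while a call supplies order $m\epsilon/(L^2g)$.
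The best choice of groups turns out to give the exact complexity.

For this plan we need one bound that is uniform in $k$, $m$, the path length and the noise level, with bounded noise.
Our path uses the architecture of \cite{zls}: a time coordinate, nested platforms, and random entrances and exits.
We give a self-contained version with constants independent of $k$.
Cutting a path at a random place is used in \cite{opw}, and charging information to each stage is used in \cite{xy}.
Our information estimate follows the Fisher information methods of \cite{aras, bho}.

\section{Denoising Autoencoders (DA) pre-training}
\label{sec:da}

We first build a random objective $F$ on $\R^k$ and show that its stationary points are costly to find.
We then place it inside the network.
Throughout, $k\ge201$ and $\bx=(t,\by)\in\R\times\R^{k-1}$.
We call $t$ time, although the algorithm may query any value of it.
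Closed balls in $\R^{k-1}$ are written $\Ball(\bc,r)$.

\paragraph{\it Wells.}
Let $h(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.
It is $C^2$, with $0\le h'\le2$ and $|h''|\le6$.
Since $h$ is convex on $[0,1/2]$ and $h(1-z)=1-h(z)$, the function $\phi(z)=1-h(2z-1)$ satisfies
\begin{equation}\label{eq:phi}
\min\{\phi,1-\phi\}\le|\phi'|/4 .
\end{equation}
The function $\Phi(\by)=\phi(\|\by\|)$ is $C^2$, equals $1$ on $\Ball(0,1/2)$ and vanishes outside $\Ball(0,1)$.
Its gradient and the operator norm of its Hessian are bounded independently of $k$.
The {\em well} of depth $a$ on the ball $\Ball(\bc,r)$ is $\by\mapsto a\Phi((\by-\bc)/r)$.

\paragraph{\it Scales.}
Let $T_0$ be a sufficiently large absolute constant, and set
\[
q_\ell=\lfloor T_{\ell-1}^{0.02}\rfloor,\qquad T_\ell=q_\ell T_{\ell-1},\qquad \rho_\ell=T_\ell^{0.9}.
\]
Because $0.9/1.02^2>0.86$ and $0.018/1.02^2>1/60$, we have for $\ell\ge2$
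\begin{equation}\label{eq:scales}
T_{\ell+1}\le T_\ell^{1.02},\qquad \rho_{\ell-2}\ge T_\ell^{0.86},\qquad
\frac{\rho_{\ell-1}}{\rho_\ell}\le\frac{\rho_{\ell-2}}{\rho_{\ell-1}}\le\frac{T_\ell^{-1/60}}{18}.
\end{equation}
For any fixed $p>0$, taking $T_0$ large also makes $\sum_\ell T_\ell^{-p}$ as small as we wish and gives $\sum_{j\le\ell}T_j^p\le2T_\ell^p$.

\paragraph{\it A random tree.}
Given $T\ge T_2$, choose $H\ge3$ with $T_{H-1}\le T<T_H$.
The root has level $H$ and $\lfloor T/T_{H-1}\rfloor$ children.
Every other node of level $\ell\ge3$ has $q_\ell$ children.
Children are one level below their parent, and nodes of level $2$ are leaves.
The number $J$ of leaves satisfies $T/(2T_2)\le J\le T/T_2$.

Give each node $w$ two vectors $\bu_w,\bu'_w$.
All of these are independent and uniform on the centered cube of side $1/(2\sqrt{k-1})$ in $\R^{k-1}$.
Such a vector $\bu$ has $\|\bu\|\le1/4$.
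The unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$, so
\begin{equation}\label{eq:ball}
\Pr(\|\bu-\by\|\le\delta)\le(9\delta)^{k-1}\qquad\text{for all }\by,\delta .
\end{equation}
The {\em entrance} and {\em exit} of a node $w$ of level $\ell$ are
\[
\bc_w=\bc_{\mathrm{parent}(w)}+\rho_{\ell+1}\bu'_w,\qquad \be_w=\bc_w+\rho_\ell\bu_w,
\]
except that $\bc_{\mathrm{root}}=0$.

\paragraph{\it The schedule.}
At each time there is one {\em active} well, of depth $a(t)$ on $\Ball(\bc(t),r(t))$, and possibly some {\em static} wells.
Apart from the splits and merges below, $a$ grows at rate $2$.
A {\em move} of level $\ell$ that begins at time $t_0$ lasts $T_\ell^{0.95}$.
It takes the indicated parameters from their old values to their new ones by linear interpolation, with weight $h((t-t_0)/T_\ell^{0.95})$ on the new values.
The {\em run} of a node $w$ of level $\ell$ starts with active ball $\Ball(\bc_w,\rho_{\ell-1})$ and performs these steps, using moves of level $\ell$.
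\begin{enumerate}[1.]
\item Move the active ball to $\Ball(\bc_w,\rho_\ell)$.
\item Split the well. The active well keeps depth $T_\ell$, and the rest becomes the static well of $w$, on $\Ball(\bc_w,\rho_\ell)$. Then move the active ball to $\Ball(\bc_w,\rho_{\ell-1})$.
\item For each child $w'$ in turn, move the active ball to $\Ball(\bc_{w'},\rho_{\ell-2})$ and run $w'$.
\item Move the active ball to $\Ball(\be_w,\rho_{\ell-1})$.
\item Merge the wells. Move the depth of the static well of $w$ to zero, adding what it loses to the active depth.
\end{enumerate}
The root starts at time $0$ at step 2, with active depth $T_{H+1}$ on $\Ball(0,\rho_H)$, and finishes at a time $D$.
Outside $[0,D]$ the active ball stays in place, with $\dot a=2h(1+t)$ for $t<0$ and $\dot a=2h(1+D-t)$ for $t>D$.
All times, depths and radii are deterministic. Only the centers are random.

Let $\beta(0)=\chi(0)=0$, $\beta'(t)=2h(1+t)-1$ and $\chi'(z)=h(4z/\rho_H-2)$. Define
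\[
F(t,\by)=\beta(t)+\chi(\|\by\|)-\big(\text{sum of the wells present at time $t$, evaluated at $\by$}\big),
\]
and let $\Ball^*=\Ball(\be_{\mathrm{root}},\rho_{H-1})$ be the final active ball.

\begin{lemma}[\bf Properties of the hard objective]\label{lem:F}
Every realization of $F$ is $C^2$ and satisfies
\[
\|\nabla^2F\|_\op\le10,\qquad\|\nabla F\|\le T^{1/4},\qquad F(0)-\inf F\le2T .
\]
Moreover, $\|\nabla F(t,\by)\|\ge1/2$ whenever $\by\notin\Ball^*$.
\end{lemma}
\begin{proof}
{\em Durations.}
Let $D_\ell$ be the length of a run of level $\ell<H$, and put $D_1=0$.
Then $D_\ell\le q_\ell D_{\ell-1}+(q_\ell+4)T_\ell^{0.95}$.
Hence $D_\ell/T_\ell\le D_{\ell-1}/T_{\ell-1}+5T_\ell^{-0.03}$, which gives $D_\ell\le T_\ell/2$.
If the root has $q$ children, then
\[
D\le qT_{H-1}/2+5qT_H^{0.95}\le qT_{H-1}\le T .
\]

{\em Nesting.}
Let $w$ have level $\ell$.
By induction on $\ell$, the active ball stays in $\Ball(\bc_w,\rho_\ell)$ throughout the run of $w$, and in $\Ball(\bc_w,\rho_\ell/2)$ during steps 3--5.
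Indeed, $\rho_\ell/4+\rho_{\ell-1}\le\rho_\ell/2$, and a move between two balls inside a convex set stays inside that set.

{\em Derivatives.}
A complete run increases the active depth by twice its duration.
So the active depth lies in $[T_\ell,3T_\ell]$ during the moves of level $\ell$ in steps 2--4.
The same fact for the parent shows that it lies in $[T_\ell,3T_{\ell+1}]$ in steps 1 and 5, and that the static depth lies in $[0,3T_{\ell+1}]$.
For the root, these bounds follow from the initial depth and $D\le T_H$.
Thus during a move of level $\ell$, with $Z=T_\ell$,
\begin{equation}\label{eq:params}
\begin{gathered}
Z\le a\le3Z^{1.02},\qquad Z^{0.86}\le r\le Z^{0.9},\qquad 0\le\dot a\le8Z^{0.07}\le a/r,\\
\|\dot\bc\|+|\dot r|\le4Z^{-0.05}\le1,\qquad\|\ddot\bc\|+|\ddot r|\le12/Z,\qquad|\ddot a|\le18Z^{-0.88}.
\end{gathered}
\end{equation}
Outside $[0,D]$ these bounds hold with $\ell=H$, except that there we only have $|\ddot a|\le4$.
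By the chain rule, the active well, as a function of $(t,\by)$, has gradient of norm at most $C(\dot a+a/r)$.
Its Hessian has operator norm at most
\[
|\ddot a|+C\Big(\frac{\dot a}{r}+\frac{a}{r^2}+\frac ar\big(\|\ddot\bc\|+|\ddot r|\big)\Big).
\]
These are $\mathcal{O}(Z^{0.16})$ and $|\ddot a|+\mathcal{O}(Z^{-0.7})$ respectively.
The same calculation gives $\mathcal{O}(T_\ell^{0.16})$ and $\mathcal{O}(T_\ell^{-0.7})$ for a static well of level $\ell$, and at most one static well of each level is present.
Also $|\beta'|,|\chi'|\le1$ and $|\beta''|\le4$, and the Hessian of $\chi(\|\by\|)$ has norm at most $8/\rho_H$.
Summing over levels and using $T_H^{0.16}\le T^{0.17}$ proves both derivative bounds.
The pieces join in a $C^2$ manner, because $h'$ and $h''$ vanish at $0$ and $1$, and a split preserves the sum of the wells.

{\em The gap.}
Let $\Sigma(t)$ be the total depth of all wells.
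Then $F\ge\beta-\Sigma$, with equality at the origin.
The derivative of $\beta-\Sigma$ equals $-1$ for $t\le D$, is at least $-1$ on $[D,D+1]$, and equals $1$ afterwards.
Hence the gap is at most $D+1\le2T$.

{\em Large gradients.}
Put $z=\|\by-\bc\|/r$ and $\omega=a|\phi'(z)|/r$.
By nesting, each static well, and also $\chi(\|\by\|)$, is either constant on the active ball or concentric with it.
Concentric terms all contribute outward to $\nabla_\by F$. Therefore $\|\nabla_\by F\|\ge\omega$.

For $t\in[0,D]$ we have $\dot a\ge2$, with equality outside merges, and
\[
\partial_tF=1-\dot a\,\phi(z)+(\dot a-2)\vartheta+e,\qquad 0\le\vartheta\le1,\quad|e|\le\omega .
\]
Here $\vartheta$ is the value of $\Phi$ for the static well being merged, if there is one, and $e$ comes from the motion of the active ball.
We now use \eqref{eq:phi} and $\dot a\le a/r$.
If $\phi(z)\le1/2$, then $\partial_tF\ge1-5\omega/4$.
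If $\phi(z)>1/2$, then $\partial_tF\le-1+\dot a(1-\phi(z))+\omega\le-1+5\omega/4$.
In both cases
\begin{equation}\label{eq:large}
|\partial_tF|+\tfrac54\|\nabla_\by F\|\ge1,\qquad\text{and so}\qquad\|\nabla F\|\ge4/\sqrt{41}>1/2 .
\end{equation}
Next let $t<0$.
If $\|\by\|\ge3\rho_H/4$, then $\|\nabla_\by F\|\ge\chi'(\|\by\|)=1$.
Otherwise $\phi(z)>1/2$ and $\partial_tF=-1+\dot a(1-\phi(z))$, so \eqref{eq:large} holds again.
Finally, $\partial_tF=1$ when $t>D$ and $\by\notin\Ball^*$.
\end{proof}

An algorithm must therefore locate $\Ball^*$.
We next show that the part of the path beyond a given leaf has little effect on any fixed query.
Fix a leaf $\nu$, with ancestors $\nu=\nu_2,\nu_3,\ldots,\nu_H$.
Let $I_\ell$ be the time interval of the run of $\nu_\ell$ for $\ell<H$, and put $I_H=\R$.
The {\em past} consists of the $\bu'_w$ of nodes that start no later than $\nu$, and the $\bu_w$ of nodes that finish before $\nu$ starts.
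The remaining vectors, including $\bu_\nu$, form the {\em future}.
Define a vector field $\theta^\nu$ on $\R^k$ as follows.
Up to the end of $I_2$ it equals $\nabla F$.
At later times it is the gradient of the function obtained from $F$ by deleting all wells except the static wells of $\nu_3,\ldots,\nu_H$.

\begin{lemma}[\bf Hiding the future]\label{lem:hide}
Condition on the past, and fix $\bx=(t,\by)$.
\begin{enumerate}[(a)]
\item $\theta^\nu(\bx)$ depends on the future only through $\bu_\nu$, and only if $t\in I_2$. It is $C^1$ in $\bu_\nu$, with Jacobian of operator norm at most $C_1$.
\item If $\ell\ge3$ and $t\in I_\ell\setminus I_{\ell-1}$, then $\E\|\nabla F(\bx)-\theta^\nu(\bx)\|^2\le T_\ell^{1/2-(k-1)/60}$.
\item $\Pr(\by\in\Ball^*)\le T_H^{-(k-1)/60}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The entrances of all ancestors are determined by the past.
So the future enters $\theta^\nu$ only in steps 4 and 5 of the run of $\nu$, where $\bc(t)=\bc_\nu+\lambda(t)\rho_2\bu_\nu$ with $|\lambda|,|\dot\lambda|\le1$.
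With $\bz=(\by-\bc)/r$, the gradient of the active well is
\[
\Big(\dot a\,\Phi(\bz)-\frac ar\langle\nabla\Phi(\bz),\dot\bc+\dot r\bz\rangle,\ \ \frac ar\nabla\Phi(\bz)\Big).
\]
This is $C^1$ in $\bu_\nu$ and vanishes for $\|\bz\|\ge1$.
By \eqref{eq:params}, its Jacobian is bounded in terms of the absolute constant $T_2$ alone.

(b) The two fields agree if $t$ precedes $I_{\ell-1}$, so suppose that $t$ follows it.
The deleted wells have level at most $\ell$.
By the bounds in the previous proof, the difference of the fields has norm at most $T_\ell^{1/4}$.
It vanishes unless $\by$ lies in the following ball, where $w=\nu_\ell$.
\begin{itemize}
\item During the run of a later child $w'$ of $w$, take $\Ball(\bc_{w'},\rho_{\ell-1})$.
\item During the merge of $w$, or when $t>D$, take $\Ball(\be_w,\rho_{\ell-1})$.
\item Otherwise take the active ball. It is moving from the exit of $\nu_{\ell-1}$, or of a later child, to the next entrance or to $\be_w$.
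\end{itemize}
In each case there is a deterministic $\lambda\in[0,1]$, equal to $1$ in the first two cases, such that the ball has
\[
\text{center }\ \by_0+(1-\lambda)\rho_{\ell-1}\bu+\lambda\rho_\ell\tilde\bu
\qquad\text{and radius at most }\ (1-\lambda)\rho_{\ell-2}+\lambda\rho_{\ell-1}.
\]
Here $\bu,\tilde\bu$ are distinct future vectors, and $\by_0$ depends on neither.
By \eqref{eq:scales}, the radius is at most $T_\ell^{-1/60}/9$ times the larger of the coefficients of $\bu$ and $\tilde\bu$.
Apply \eqref{eq:ball} to the vector with that coefficient, conditioning on all other vectors.
The ball contains $\by$ with probability at most $T_\ell^{-(k-1)/60}$, which proves (b).
Part (c) is the same estimate for $t>D$.
\end{proof}

Assumption \eqref{A1} rules out Gaussian noise.
We use the density $\psi^2$, where $\psi(z)=s^{-1/2}\cos(\pi z/2s)$ on $[-s,s]$ and $\psi=0$ elsewhere.
The function $\psi$ is Lipschitz, with $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/(4s^2)\le3/s^2$.
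An {\em $(m,s)$-call} to a vector field $\theta$ chooses a point $\bx$ and at most $m$ coordinates.
It returns those coordinates of $\theta(\bx)$, each with independent additive noise of density $\psi^2$.

\begin{lemma}[\bf Information under bounded noise]\label{lem:noise}
Fix a deterministic algorithm that makes a bounded number of $(m,s)$-calls, at points $\bx_1,\bx_2,\ldots$.
Let $Y$ be its transcript, with law $P_\theta$ under the field $\theta$.
\begin{enumerate}[(a)]
\item For two fields $\theta,\theta'$, let $\Lambda=3s^{-2}\sum_i\|\theta(\bx_i)-\theta'(\bx_i)\|^2$. For every event $E$,
\[
P_\theta(E)\le P_{\theta'}(E\cup\{\Lambda>1/100\})+1/10 .
\]
\item Let $\bu$ be uniform on the cube above, and let $\theta_\bu$ be $C^1$ in $\bu$. Suppose that $\sum_i\|D_\bu\theta_\bu(\bx_i)\|_\op^2\le A$ for every $\bu$ and every transcript. Then the mutual information satisfies
\[
I(\bu;Y)\le\frac{3Am}{(k-1)s^2}.
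\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The affinity of two densities is the integral of the square root of their product.
Since $\int(\psi(z)-\psi(z-\delta))^2dz\le3\delta^2/s^2$, the two laws of the answer to call $i$ have affinity at least $1-\Lambda_i/2$, where $\Lambda_i$ is the $i$th term of $\Lambda$.
Define a hybrid law $\tilde P$ that answers call $i$ from $\theta$ if $\Lambda_1+\dots+\Lambda_i\le1/100$, and from $\theta'$ otherwise.
It agrees with $P_\theta$ on $\{\Lambda\le1/100\}$.

After a history that leaves $\lambda\ge0$ of the budget $1/100$ unused, the continuations under $\tilde P$ and $P_{\theta'}$ have affinity at least $1-\lambda/2$.
This follows by backward induction.
If $\Lambda_i>\lambda$, the continuations coincide.
Otherwise the affinity is at least $(1-\Lambda_i/2)(1-(\lambda-\Lambda_i)/2)\ge1-\lambda/2$.
So $\tilde P$ and $P_{\theta'}$ are within total variation distance $\sqrt{1-(1-1/200)^2}\le1/10$.
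Apply this to the event $E^c\cap\{\Lambda\le1/100\}$.

(b) The transcript has density $\Psi_\bu(Y)^2$, where $\Psi_\bu(Y)=\prod_{i,j}\psi(Y_{ij}-\theta_{\bu,j}(\bx_i))$ and $j$ runs over the coordinates observed in call $i$.
For fixed $Y$ the query points are fixed, and $\Psi_\bu(Y)$ is Lipschitz in $\bu$.
If $\eta_{ij}$ are the noise variables, then
\[
\int\|\nabla_\bu\Psi_\bu(Y)\|^2dY=\E\Big\|\sum_{i,j}\frac{\psi'}{\psi}(\eta_{ij})\,\nabla_\bu\theta_{\bu,j}(\bx_i)\Big\|^2\le\frac{3Am}{s^2},
\]
because the summands are martingale differences.

Write $\mathrm{Ent}(X)=\E X\log X-\E X\log\E X$.
The Gaussian logarithmic Sobolev inequality \cite{gross} states that $\mathrm{Ent}(\varphi^2)\le2\E\|\nabla\varphi\|^2$ for Lipschitz $\varphi$ under the standard normal law.
Applying the normal distribution function to each coordinate expresses $\bu$ as the image of a standard normal vector under a map with Lipschitz constant $(8\pi(k-1))^{-1/2}$.
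Hence $\mathrm{Ent}(\varphi(\bu)^2)\le(k-1)^{-1}\E\|\nabla\varphi(\bu)\|^2$.
Now take $\varphi(\bu)=\Psi_\bu(Y)$ and integrate over $Y$, using $I(\bu;Y)=\int\mathrm{Ent}(\Psi_\bu(Y)^2)\,dY$.
\end{proof}

When $s$ is large, the algorithm may make so many calls that some of them hit later parts of the path by chance.
Part (a) lets us tolerate such hits as long as they are too few to be detected through the noise.

\begin{lemma}[\bf Cost of partial noisy gradients]\label{lem:core}
Let $k\ge201$, $1\le m\le k$, $T\ge T_2$ and $s>0$.
If a randomized algorithm makes at most
\[
N\le c_1\,Tk^2s^2/m
\]
$(m,s)$-calls to $\nabla F$, then its output $\hat\bx$ has $\|\nabla F(\hat\bx)\|\ge1/2$ with probability at least $2/3$.
The probability is over $F$, the noise and the algorithm.
\end{lemma}
\begin{proof}
By conditioning on its seed, we may assume that the algorithm $\mathcal{A}$ is deterministic.
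Choose a leaf $\nu$ uniformly and independently of everything else.
Let $N_\ell$ count the calls whose time coordinate lies in $I_\ell$.
For $\ell<H$, the runs of level $\ell$ occupy disjoint intervals, and each is selected with probability $T_\ell/(JT_2)$.
Thus $\E N_\ell\le T_\ell N/J$. This also holds for $\ell=H$, since $J\le T_H$.
By Markov's inequality, the caps
\begin{equation}\label{eq:caps}
N_\ell\le T_\ell^2N/J,\qquad\ell=2,\ldots,H,
\end{equation}
all hold except with probability $\sum_\ell T_\ell^{-1}\le1/10$.
Let $\mathcal{A}_\nu$ follow $\mathcal{A}$, but stop and output $0$ just before any call that would violate a cap.

Fix $\nu$ and its past, and run $\mathcal{A}_\nu$ on the field $\theta^\nu$, obtaining a transcript $Y$.
Note that $N/J\le2c_1T_2k^2s^2/m$.
By Lemma \ref{lem:hide}(a), the cap for $\ell=2$ and Lemma \ref{lem:noise}(b),
\begin{equation}\label{eq:MI}
I(\text{future};Y)=I(\bu_\nu;Y)\le\frac{3C_1^2T_2^2(N/J)\,m}{(k-1)s^2}\le\frac{6c_1C_1^2T_2^3k^2}{k-1}\le\frac k{20},
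\end{equation}
if $c_1$ is small enough.

Define $\Lambda$ from the fields $\nabla F$ and $\theta^\nu$.
Let $\mathcal{E}$ be the event that $\Lambda>1/100$ or that the output lies in $\R\times\Ball^*$.
It is determined by $Y$ and the future.
Suppose first that the future is redrawn independently of $Y$.
Calls with $t\in I_2$ contribute nothing to $\Lambda$, so Lemma \ref{lem:hide}(b) and \eqref{eq:caps} give
\[
\E\Lambda\le\frac{3N}{s^2J}\sum_{\ell\ge3}T_\ell^{5/2-(k-1)/60}\le k^2\sum_{\ell\ge3}T_\ell^{-(k-1)/240}.
\]
Here we used $k-1\ge200$ and $6c_1T_2\le1$.
Together with Lemma \ref{lem:hide}(c), this bounds the probability of $\mathcal{E}$ under the product of the marginals by
\[
100k^2\sum_{\ell\ge3}T_\ell^{-(k-1)/240}+T_H^{-(k-1)/60}\le e^{-k}.
\]
One choice of $T_0$ makes the last inequality hold for all $k\ge201$.

Let $p$ be the probability of $\mathcal{E}$ under the joint law.
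Data processing for relative entropy, applied to the indicator of $\mathcal{E}$, gives $I(\text{future};Y)\ge pk-\log2$.
By \eqref{eq:MI}, $p\le1/10$.
Now apply Lemma \ref{lem:noise}(a) for each value of the future, and average.
When run on the true field $\nabla F$, the algorithm $\mathcal{A}_\nu$ outputs a point of $\R\times\Ball^*$ with probability at most $2/10$.
Averaging over $\nu$ and its past, and removing the caps, bounds this probability for $\mathcal{A}$ by $3/10$.
Lemma \ref{lem:F} completes the proof.
\end{proof}

We can now return to the network.
The next lemma is the source of all our lower bounds on $N^*$.

\begin{lemma}[\bf Lower bound from groups of weights]\label{lem:group}
Suppose there are $k\ge201$ disjoint groups of $g$ weights each, and every sub-network meets at most $m\le k$ of them.
If $\epsilon\le c_0\min\{\Delta L'\sqrt g,\ L^4g^{3/2}/(\Delta L')\}$, then
\[
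N^*(\epsilon)\ge c_2\,\frac{\Delta L'L^2}{\epsilon^2}\cdot\frac{g^{3/2}k^2}{m}.
\]
\end{lemma}
\begin{proof}
Let $U\W\in\R^k$ list the $k$ group sums divided by $\sqrt g$, so that $UU^{\top}$ is the identity. Set
\[
\mu=\frac{L'\sqrt g}{30\sqrt\epsilon},\qquad T=\frac{\Delta L'\sqrt g}{180\,\epsilon},\qquad s=\frac{L\sqrt g}{6\sqrt\epsilon}.
\]
For a small enough $c_0\le1$, the condition on $\epsilon$ gives $T_2\le T\le s^4$.
Let $\eta\in\R^k$ have independent coordinates of density $\psi^2$, and define
\[
f(\W)=\frac{3\sqrt\epsilon}{\mu}F(\mu U\W),\qquad\mathcal{L}(\eta;\W)=f(\W)+3\sqrt\epsilon\,\langle\eta,U\W\rangle .
\]
Then $\E_\eta\mathcal{L}=f$ and $G=3\sqrt\epsilon\,U^{\top}(\nabla F(\mu U\W)+\eta)$.
By Lemma \ref{lem:F}, each entry of $G$ has absolute value at most $3\sqrt{\epsilon/g}\,(T^{1/4}+s)\le L$.
Each partial derivative of $f$ has Lipschitz constant at most $30\mu\sqrt{\epsilon/g}=L'$, and the gap is at most $6T\sqrt\epsilon/\mu=\Delta$.
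So the loss is admissible for every realization of $F$.

A call on a sub-network can be simulated by one $(m,s)$-call to $\nabla F$.
Also $\|\nabla f(\W)\|^2=9\epsilon\|\nabla F(\mu U\W)\|^2$.
By Lemma \ref{lem:core}, an algorithm with at most $c_1Tk^2s^2/m$ calls has $\E\|\nabla f(\hat\W)\|^2\ge\frac23\cdot\frac94\epsilon>\epsilon$ on average over $F$, and hence for some realization.
Substituting $T$ and $s$ gives the claim.
\end{proof}

From now on, let
\[
\epsilon_0=c_0\min\{\Delta L',\ L^4/(\Delta L')\}.
\]
This threshold does not depend on the network, and $\epsilon_0\le\min\{\Delta L',L^2\}$.

\begin{corollary}[\bf Optimal rate of one--layer pre-training]\label{cor:full}
If $n\ge201$ and $\epsilon\le\epsilon_0$, then for every family of sub-networks, including the whole network,
\[
N^*(\epsilon)\ge c_3\,\frac{\Delta L'L^2(d_hd_v)^{3/2}}{\epsilon^2}.
\]
\end{corollary}
\begin{proof}
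Apply Lemma \ref{lem:group} with $k=m=201$ and $g=\lfloor n/201\rfloor\ge n/402$.
\end{proof}

Corollary 3.4 of \cite{irs}, with its best step size, bounds the expected squared gradient by $\mathcal{O}(L\sqrt{\Delta L'}\,n^{3/4}/\sqrt N)$.
Corollary \ref{cor:full} shows that this is optimal in $L$, $L'$, $\Delta$, $n$ and $N$ simultaneously.

{\em Remarks.}
Suppose that \eqref{A2} is required only when $\W$ and $\W'$ differ in the single entry $ij$.
Then the complexity for small $\epsilon$ rises to $\Theta(\Delta L'L^2n^2/\epsilon^2)$.
For the lower bound, note that the objective in Lemma \ref{lem:group} has diagonal Hessian entries at most $L'/\sqrt g$ in absolute value.
We may therefore replace $L'$ by $L'\sqrt g$ in the proof of Corollary \ref{cor:full}.
For the upper bound, a step of size $\gamma$ on one uniformly random weight lowers $f$ in expectation by at least $\gamma\|\nabla f\|^2/n-\gamma^2L'L^2/2$.
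Take $\gamma=\epsilon/(nL'L^2)$ and sum over the steps.

\section{Distributed DA pre-training}
\label{sec:dist}

A sub-network now consists of all weights between $b_h$ hidden units and $b_v$ visible units.
As in the convergence proof of \cite{irs}, a worker obtains unbiased stochastic partial derivatives for the weights of its sub-network.
There are two natural rules for taking $b$ units from a layer of $d$ units.

\begin{definition}[\bf Price of a split]
In a {\em fixed} split, the layer is partitioned into $d/b$ sections before the loss is chosen, and each call uses one section.
In a {\em free} split, each call may use any $b$ units.
The price of the split is
\[
\kappa=\sqrt{d/b}\quad\text{(fixed)},\qquad\qquad\kappa=1+\sqrt d/b\quad\text{(free)}.
\]
An unsplit layer is a fixed split with $b=d$, and has price $1$.
The two layers may follow different rules.
We write $\kappa_h,\kappa_v$ for their prices and set $\Gamma=n^{3/2}\kappa_h\kappa_v$.
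\end{definition}

Under either rule, $\kappa\ge\max\{1,\sqrt d/b\}$.
We start with the upper bounds, which use more of \eqref{A2} than the smoothness constant $\sqrt nL'$.

\begin{lemma}[\bf Smoothness along sparse directions]\label{lem:smooth}
Under \eqref{A2}, for all $\X$ and $\V$,
\begin{gather}
\|\nabla f(\X+\V)-\nabla f(\X)\|\le L'\|\V\|_1\le\sqrt nL'\|\V\|,\label{eq:l1}\\
f(\X+\V)\le f(\X)+\langle\nabla f(\X),\V\rangle+\tfrac12L'\|\V\|_1\|\V\|.\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
Mollification preserves \eqref{A2}, so by a limiting argument we may take $f$ to be smooth.
Each row of the Hessian then has norm at most $L'$.
By symmetry so does each column, which gives \eqref{eq:l1}.
The row bound also gives $|\langle\V,\nabla^2f\,\V\rangle|\le L'\|\V\|_1\|\V\|$, and \eqref{eq:descent} follows from Taylor's formula.
\end{proof}

The column bound says that $L'$ controls the restricted Lipschitz constant of \cite{lw, cct}.
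It is enough for the setting of \cite{irs}, where only the visible layer is split.

\begin{lemma}[\bf Convergence with a split visible layer]\label{lem:rsg}
Let the hidden layer be unsplit, $\tau=b_v/d_v$ and $\epsilon\le L^2$.
Suppose that $B\le1/\tau$ workers make simultaneous calls in each of $N$ synchronous rounds.
If $BN\ge16\Delta L'L^2\Gamma/\epsilon^2$, then RSG with random sub-networks achieves $\E\|\nabla f(\W^R)\|^2\le\epsilon$, where $R$ is uniform on $\{1,\ldots,N\}$.
\end{lemma}
\begin{proof}
Write $b=b_v$.
At the current point $\W$, a worker draws visible units $j_1,\ldots,j_b$.
For a fixed split they are the units of a uniformly random section.
For a free split they are independent and uniform.
Let $G^{(j)}$ keep column $j$ of $G=G(\eta;\W)$ and be zero elsewhere.
The worker forms $\hat G=\tau^{-1}\sum_{i=1}^bG^{(j_i)}$, which satisfies $\E\hat G=\nabla f(\W)$ and $\|\hat G\|_1\le nL$.
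We claim that for every fixed $\X$ and $\gamma>0$,
\begin{equation}\label{eq:onecall}
\E f(\X-\gamma\hat G)\le f(\X)-\gamma\langle\nabla f(\X),\nabla f(\W)\rangle+\tfrac12\gamma^2L'L^2\Gamma .
\end{equation}
For a fixed split, $\|\hat G\|_1\|\hat G\|\le L^2n^{3/2}\tau^{-1/2}=L^2\Gamma$, so the claim follows from \eqref{eq:descent}.

For a free split, add the columns one at a time.
Put $\gamma'=\gamma/\tau$, $\X_0=\X$ and $\X_i=\X_{i-1}-\gamma'G^{(j_i)}$.
Apply \eqref{eq:descent} and average over $j_i$, with $\eta$ and the earlier indices held fixed:
\[
\E_{j_i}f(\X_i)\le f(\X_{i-1})-\frac{\gamma'}{d_v}\langle\nabla f(\X_{i-1}),G\rangle+\tfrac12\gamma'^2L'L^2d_h^{3/2}.
\]
By \eqref{eq:l1}, $\|\nabla f(\X_{i-1})-\nabla f(\X)\|\le(i-1)\gamma'L'Ld_h$.
Since $\|G\|\le L\sqrt n$, replacing $\X_{i-1}$ by $\X$ in the inner product costs at most $(i-1)\gamma'^2L'L^2d_h^{3/2}/\sqrt{d_v}$.
Sum over $i$ and take expectations.
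The linear terms add up to $-\gamma\langle\nabla f(\X),\nabla f(\W)\rangle$, and the others to at most
\[
\tfrac12\gamma'^2L'L^2d_h^{3/2}\big(b+b^2/\sqrt{d_v}\big)=\tfrac12\gamma^2L'L^2\Gamma .
\]
This proves \eqref{eq:onecall}.

Start from $\W^1=0$ and take $\gamma=\epsilon/(4L'L^2\Gamma)$.
A round subtracts $\gamma$ times the sum of $B$ independent estimates $\hat G$, all computed at the current point $\W$.
In the analysis we subtract them one at a time.
Since $Bn\le n/\tau\le\Gamma$, inequality \eqref{eq:l1} shows that every intermediate point $\X$ satisfies
\[
\|\nabla f(\X)-\nabla f(\W)\|^2\le(\gamma L'L\Gamma)^2=\epsilon^2/(16L^2)\le\epsilon/16 .
\]
Hence $2\langle\nabla f(\X),\nabla f(\W)\rangle\ge\|\nabla f(\W)\|^2-\epsilon/16$.
By \eqref{eq:onecall}, each call lowers the expected objective by at least $\frac\gamma2(\E\|\nabla f(\W)\|^2-5\epsilon/16)$.
The total decrease is at most $\Delta$, so
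\[
\E\|\nabla f(\W^R)\|^2\le\frac{2\Delta}{\gamma BN}+\frac{5\epsilon}{16}\le\epsilon.\qedhere
\]
\end{proof}

When both layers are split, the sampled columns share one random set of rows, so they are no longer independent.
We handle this by adding a small Gaussian perturbation to each step.
The smoothed objective has bounded third derivatives, and to leading order only the covariance of the estimates matters.
That covariance is controlled by pairwise inclusion probabilities, which also underlie the analysis in \cite{rt}.

\begin{lemma}[\bf Convergence with both layers split]\label{lem:both}
For any splits of the two layers and any $\epsilon\le\min\{\Delta L',L^2/n\}$, we have $N^*(\epsilon)\le256\,\Delta L'L^2\Gamma/\epsilon^2$.
\end{lemma}
\begin{proof}
Independently in each layer, draw a uniform section if the split is fixed, or a uniform subset of the allowed size if it is free.
Let $S$ be the resulting sub-network, with $|S|=b_hb_v$ weights.
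Let $\hat G$ equal $(n/|S|)G$ on $S$ and zero elsewhere.
Then $\xi=\hat G-\nabla f(\W)$ has mean zero and $\|\xi\|\le2Ln/\sqrt{|S|}$.

For weights $e,e'$, put $K_{ee'}=(n/|S|)^2\Pr(e,e'\in S)$.
The matrix $K$ is the Kronecker product of the corresponding matrices for the two layers.
For a fixed split, a row of the layer matrix has $b$ entries equal to $d/b$, and the rest are zero.
For a free split, it has one entry $d/b$, and the rest lie in $[0,1]$.
In both cases its norm is at most $\kappa\sqrt d$, so the rows of $K$ have norm at most $\Gamma/n$.
The covariance entries of $\xi$ are at most $L^2(K_{ee'}+1)$ in absolute value.
Since $\sqrt n\le\Gamma/n$, the rows of the covariance have norm at most $2L^2\Gamma/n$.
By the Cauchy--Schwarz inequality in each row,
\begin{equation}\label{eq:quad}
\E\langle\xi,Q\xi\rangle\le2L'L^2\Gamma\qquad\text{for every fixed matrix $Q$ whose rows have norm at most $L'$.}
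\end{equation}

Set
\[
\gamma=\frac1{L'\sqrt n},\qquad\alpha^2=\frac{\gamma\epsilon}{nL'},\qquad M=\Big\lceil\frac{L^2\Gamma}{\epsilon\sqrt n}\Big\rceil .
\]
A step makes $M$ independent calls at $\W$ and moves to $\W^+=\W-\frac\gamma M\sum_{i=1}^M\hat G_i+\alpha\Xi$, where $\Xi$ is standard normal in $\R^n$.
Let $\bar f(\cdot)=\E f(\cdot+\alpha\Xi)$ and $\X=\W-\gamma\nabla f(\W)$.
Then $\E f(\W^+)=\E\bar f(\X-\frac\gamma M\sum_i\xi_i)$.
Apply \eqref{eq:descent} to the gradient step, and then to the coordinates of $\alpha\Xi$ one at a time. This gives
\begin{equation}\label{eq:mean}
\bar f(\X)\le f(\W)-\tfrac\gamma2\|\nabla f(\W)\|^2+\tfrac12nL'\alpha^2=f(\W)-\tfrac\gamma2\|\nabla f(\W)\|^2+\tfrac12\gamma\epsilon .
\end{equation}

The Hessian of $\bar f$ has rows of norm at most $L'$.
For a unit vector $\V$, the weak derivative $\partial_\V^2f$ is bounded by $\sqrt nL'$, so Gaussian integration by parts gives
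\[
|\partial_\V^3\bar f|=\alpha^{-1}\big|\E[\langle\Xi,\V\rangle\,\partial_\V^2f(\cdot+\alpha\Xi)]\big|\le\sqrt nL'/\alpha .
\]
Now add the independent terms $-\frac\gamma M\xi_i$ one at a time, expanding $\bar f$ to second order each time.
The linear terms have mean zero. By \eqref{eq:quad} and the bound on $\|\xi\|$,
\[
\E f(\W^+)\le\bar f(\X)+\frac{\gamma^2L'L^2\Gamma}{M}+\frac{4\gamma^2L^3n^3}{3\alpha M^2|S|^{3/2}} .
\]
The middle term is at most $\gamma\epsilon$.
For the last term, use $\gamma/\alpha=n^{1/4}/\sqrt\epsilon$, $M\ge L^2n\kappa_h\kappa_v/\epsilon$, and
\[
(\kappa_h\kappa_v)^2|S|^{3/2}\ge(\kappa_h\kappa_v|S|)^{3/2}\ge n^{3/4}.
\]
These bound it by $\frac43\gamma\epsilon\sqrt{n\epsilon}/L\le\frac43\gamma\epsilon$.
With \eqref{eq:mean}, we obtain
\[
\E f(\W^+)\le f(\W)-\tfrac\gamma2\|\nabla f(\W)\|^2+3\gamma\epsilon .
\]
Run $\lceil\Delta/(\gamma\epsilon)\rceil$ steps from $0$, and output the starting point of a uniformly random step.
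Its expected squared gradient is at most $8\epsilon$.
The arguments of both ceilings are at least $1$, so at most $4\Delta L'L^2\Gamma/\epsilon^2$ calls are made.
Replacing $\epsilon$ by $\epsilon/8$ proves the lemma.
\end{proof}

These algorithms choose their sub-networks without looking at the answers.
Our main result shows that no adaptive choice of sub-networks or query points does better.

\begin{theorem}[\bf Oracle complexity of distributed pre-training]\label{thm:main}
Let $d_hd_v\ge201$ and $\epsilon\le\epsilon_0$. For any splits of the two layers,
\[
N^*(\epsilon)\ \ge\ c_4\,\frac{\Delta L'L^2(d_hd_v)^{3/2}}{\epsilon^2}\,\kappa_h\kappa_v .
\]
The reverse inequality holds with $256$ in place of $c_4$ if the hidden layer is unsplit, or if $\epsilon\le L^2/(d_hd_v)$.
\end{theorem}
\begin{proof}
The upper bounds are Lemma \ref{lem:rsg} with $B=1$ and Lemma \ref{lem:both}.
Rounding $N$ up in the former is harmless, because $\Delta L'L^2\Gamma/\epsilon^2\ge1$.

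For the lower bound, we partition each layer into $k'$ equal classes, so that each allowed set of units meets at most $m'$ classes and $\sqrt{k'}/m'\ge\kappa/2$.
\begin{itemize}
\item For a fixed split, use the sections. Then $k'=d/b$ and $m'=1$.
\item For a free split with $b\le\sqrt d$, use single units. Then $k'=d$ and $m'=b$.
\item For a free split with $b>\sqrt d$, use the whole layer. Then $k'=m'=1$.
\end{itemize}
Let a group consist of all weights between one hidden class and one visible class.
There are $k=k'_hk'_v$ groups of size $g=n/k$, and each sub-network meets at most $m=m'_hm'_v$ of them. Therefore
\[
\frac{g^{3/2}k^2}{m}=n^{3/2}\,\frac{\sqrt k}{m}\ge\frac\Gamma4 .
\]
If $k\ge201$, apply Lemma \ref{lem:group}.
Otherwise the same display gives $\Gamma\le4\sqrt{200}\,n^{3/2}$, and Corollary \ref{cor:full} suffices.
\end{proof}

\begin{corollary}[\bf Optimal gain from distribution]\label{cor:speedup}
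Let $d_hd_v\ge201$ and let the hidden layer be unsplit.
Suppose that $B=1/\tau$ workers make $N$ calls each, on sub-networks with $\tau d_v$ visible units. Put
\[
E_N=L\sqrt{\Delta L'}\;\frac{(d_hd_v)^{3/4}}{\sqrt N}\times
\begin{cases}
\tau^{1/4}&\text{for a fixed split,}\\[1mm]
\big(\tau+d_v^{-1/2}\big)^{1/2}&\text{for a free split.}
\end{cases}
\]
If $4E_N\le\epsilon_0$, the best worst-case value of $\E\|\nabla f(\hat\W)\|^2$ lies between $c_5E_N$ and $4E_N$.
The upper bound is attained in $N$ synchronous rounds.
The lower bound holds even if the $BN$ calls are made sequentially, with unlimited communication.
\end{corollary}
\begin{proof}
In both cases $E_N^2=\Delta L'L^2\Gamma/(BN)$.
Lemma \ref{lem:rsg} with $\epsilon=4E_N$ gives the upper bound.
If $c_5<\min\{1,\sqrt{c_4}\}$, then Theorem \ref{thm:main} gives $N^*(c_5E_N)>BN$.
\end{proof}

{\em Remarks.}
The factor $\tau^{3/4}$ in Corollary 4.2 of \cite{irs} is derived from the variance and smoothness of the $\tau d_hd_v$ weights being updated.
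That argument controls the gradient with respect to those weights.
It cannot extend to the full gradient under \eqref{A1} and \eqref{A2}, for any number $B$ of sub-networks.
With the best step size, the stated bound is $\mathcal{O}(L\sqrt{\Delta L'}(\tau n)^{3/4}/\sqrt{BN})$, which would contradict Corollary \ref{cor:full} for small $\tau$ and large $N$.

With free splits, the gain improves like $B^{-1/2}$ until $B$ reaches order $\sqrt{d_v}$.
Beyond that point, dividing the visible layer among more workers changes only the constant.
At $B=\sqrt{d_v}$, a fixed split needs order $d_v^{1/4}$ times as many calls as a free one.
The reason is that the noise may be identical across all weights of a fixed section, so that a worker learns a single number per call.

Theorem \ref{thm:main} also identifies how small a sub-network can be at no cost in calls.
With both layers split freely and $\epsilon$ small, the complexity is within a constant of that of the whole network exactly when $b_h=\Omega(\sqrt{d_h})$ and $b_v=\Omega(\sqrt{d_v})$.
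At this size each call returns only order $\sqrt{d_hd_v}$ partial derivatives.
Extra units in one layer cannot make up for too few in the other.

\section{Conclusion}
\label{sec:con}

We determined how far the pre-training guarantees of \cite{irs} can be improved under their own assumptions.
The classical rate $(d_hd_v)^{3/4}/\sqrt N$ is optimal.
Restricting calls to sub-networks multiplies the complexity by one price for each layer, and the price depends on whether the sections are fixed or redrawn.
The bounds match without logarithmic factors, although the constants in the lower bounds are very small.
When both layers are split, our matching upper bound requires $\epsilon\le L^2/(d_hd_v)$, and we do not know whether this restriction can be removed.

\end{document}
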